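# Almost Sure Convergence of Zero-Order Federated Learning: A Short Proof by an Envelope of the Squared Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2P-ZOFL algorithm of Mhanna and Assaad trains a model over fading channels while each device uploads two scalars per round. Their main theorem states that, for a smooth non-convex objective, the gradient at the iterates tends to zero almost surely, with or without receiver noise. We give a short, self-contained proof. The idea is to replace the squared gradient norm by its Moreau envelope. The two agree within a factor of two, and the expected increase of the envelope in one round is bounded by expanding a square. Markov's inequality at a stopping time then finishes the argument. No martingale convergence theorem, tail estimate, or analysis of excursions is needed. We also recover the almost sure convergence theorem for strictly convex objectives.

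**Keywords:** Federated learning, zero-order, almost sure convergence, Moreau envelope.

## 1 Introduction

In federated learning, devices train a common model by exchanging messages with a server. Zero-order methods can make these messages very short, because a device reports a difference of losses in place of a gradient. The 2P-ZOFL algorithm of Mhanna and Assaad (2024), cited below as MA, also uses the unknown channel coefficients as part of the random perturbation.

The main guarantee for this algorithm is Theorem 12 of MA. For a non-convex objective $F$, iterates $\theta_k$, and step sizes $\alpha_k,\gamma_k$, it asserts that

$$\sum_k \alpha_k\gamma_k\|\nabla F(\theta_k)\|^2<\infty \quad\text{and}\quad \lim_{k\to\infty}\|\nabla F(\theta_k)\|=0 \quad\text{almost surely.} \tag{1}$$

The first assertion comes from the usual descent inequality. The difficulty is the second, since a finite weighted sum still allows the gradient to be large along a sparse sequence of rounds. This paper gives a simpler way to exclude that behavior.

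### 1.1 Related Work

**The Original Proof.** MA apply Doob's inequality to the accumulated estimation error, bound the estimator along each path by Gaussian tails and the Borel–Cantelli lemma, and conclude by contradiction. That last step needs a further argument: their bound (44) is derived along a subsequence, whereas their (45) and (46) sum it over all indices.

**Excursion Arguments.** For stochastic gradient methods with a Lipschitz gradient, almost sure convergence of the gradient was proved by Bertsekas and Tsitsiklis (2000). The simplest proof we know is that of Orabona (2020), which extends lemmas of Alber et al. (1998) and Mairal (2013). It is used by Liu and Yuan (2022) and, recently, by Mukherjee and Liu (2026). Li and Milzarek (2022) give a general theorem of the same kind.

After the descent inequality, this route has two more stages. A martingale convergence theorem shows that the noise series converges. A deterministic lemma then supposes that the gradient norm crosses an interval infinitely often, extracts the crossing times, and estimates each crossing to reach a contradiction. For 2P-ZOFL, Orabona's lemma would also have to be adapted, because the hypotheses do not ensure that the accumulated bias converges.

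**The Squared Gradient as a Lyapunov Function.** Bottou (1998) avoids excursions by applying a Taylor expansion and quasi-martingale convergence to $\|\nabla F(\theta_k)\|^2$ itself. This is the closest precedent for our proof, and we follow its outline. It requires three derivatives and confined iterates. The version in expectation by Bottou et al. (2018) requires $\|\nabla F\|^2$ to have a Lipschitz gradient. The hypotheses of MA provide neither.

**Moreau Envelopes.** Davis and Drusvyatskiy (2019) use the envelope (Moreau, 1965) of the objective as a Lyapunov function. We borrow their device of reusing the current minimizer at the next iterate. Chen et al. (2020) replace a non-smooth squared norm by a comparable envelope in contractive stochastic approximation. Ou et al. (2026) use envelopes of convex objectives to obtain almost sure rates.

### 1.2 Contribution

We take the Moreau envelope of $\|\nabla F\|^2$. This makes Bottou's outline work with only a Lipschitz gradient, and it removes both the noise series and the excursions. We are not aware of an earlier use of this envelope for this purpose. The other ingredients are standard, and we prove them all, including the bounds on the estimator. One computation covers both noise-free and noisy channels. Table 1 compares the arguments.

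**Table 1:** How each proof passes from weighted summability to $\nabla F(\theta_k)\to0$.

| Proof | Smoothness | Probabilistic tools | Main step |
|---|---|---|---|
| Bottou (1998) | Three derivatives | Quasi-martingale convergence | Taylor expansion of the squared gradient norm |
| Orabona (2020); Li and Milzarek (2022) | Lipschitz gradient | Martingale convergence | Contradiction along excursions |
| MA | Bounded Hessian | Doob's inequality, Gaussian tails, Borel–Cantelli | Contradiction along a subsequence |
| This paper | Lipschitz gradient | Markov's inequality at a stopping time | Expanding a square |

## 2 Federated Learning Framework

A server and $N$ devices seek to minimize

$$F(\theta)=\frac1N\sum_{i=1}^N F_i(\theta),\qquad F_i(\theta)=\mathbb E_\xi f_i(\theta,\xi),\qquad \theta\in\mathbb R^d.$$

Device $i$ can evaluate $f_i(\cdot,\xi)$ on a random sample $\xi$.

**Assumption 1** *Each $\nabla F_i$ is $L$-Lipschitz for some $L>0$, and $F^*=\inf F$ is finite.*

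MA assume bounded Hessians and the existence of a minimizer, which imply Assumption 1. Integrating the gradient along a segment gives

$$|F_i(\theta+u)-F_i(\theta)-\langle\nabla F_i(\theta),u\rangle|\le \tfrac L2\|u\|^2, \tag{2}$$

and the same inequality holds for $F$.

**Assumption 2** *Each $f_i(\cdot,\xi)$ is $L_\xi$-Lipschitz, with $\mathbb E[L_\xi^2]\le\Lambda^2<\infty$.*

This is Assumption 2 of MA, together with the second moment used in their (32) and (33).

## 3 The 2P-ZOFL Algorithm

Round $k$ contains two uplink transmissions. Device $i$ has channel coefficient $h_{i,k}$ and additive noise $n_{i,k}$ in the first, and $h'_{i,k}$ and $n'_{i,k}$ in the second. Its sample is $\xi_{i,k}$. MA write the last three variables with the index $k+1$.

**Algorithm 1** (2P-ZOFL, from MA). Fix $\theta_0\in\mathbb R^d$, a scalar $a$, and positive numbers $\alpha_k,\gamma_k$. For $k=0,1,\dots$:

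1. Every device sends $a$, and the server observes $Z_k=\frac1N\sum_{j=1}^N(a h_{j,k}+n_{j,k})$.
2. The server draws a direction $\omega_k$ and broadcasts $\theta_k\pm u_k$, where $u_k=\gamma_kZ_k\omega_k$.
3. Every device sends its loss difference, and the server forms
$$g_k=\frac{\omega_k}{N}\sum_{i=1}^N\Big(h'_{i,k}\big[f_i(\theta_k+u_k,\xi_{i,k})-f_i(\theta_k-u_k,\xi_{i,k})\big]+n'_{i,k}\Big). \tag{3}$$
4. The server sets $\theta_{k+1}=\theta_k-\alpha_kg_k$.

### 3.1 Two-Point Gradient Estimator

Let $\mathcal H_k$ be the $\sigma$-field generated by $\theta_0,\dots,\theta_k$ and the samples of earlier rounds. Write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal H_k]$.

**Assumption 3** *Conditionally on $\mathcal H_k$, the direction, the samples, the channel coefficients, and the noise terms of round $k$ form four independent groups, with the following properties.*

- *The direction satisfies $\mathbb E_k[\omega_k\omega_k^T]=\beta_2I$ and $\|\omega_k\|\le\beta_3$, where $\beta_2>0$.*
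- *The sample $\xi_{i,k}$ has the law that defines $F_i$.*
- *The channel coefficients have fourth moments at most $m^4$. The correlation $\mathbb E_k[h'_{i,k}h_{j,k}]$ equals $K_{hh}$ if $i=j$ and $0$ otherwise, where $aK_{hh}>0$.*
- *The noise terms have mean zero and variance at most $\sigma_n^2$. The noise-free case is $\sigma_n=0$.*

This collects Assumptions 4 and 5 of MA and their channel model, whose Gaussian coefficients have $m^4=3\sigma_h^4$. It also records conventions that their proof uses implicitly. The independence and the conditional moments enter their (28)–(33), and the sign of $aK_{hh}$ enters their (36). The next example shows that the conditioning cannot simply be dropped.

**Example 1** *Take $N=2$, $d=a=\theta_0=1$, $\omega_k=\pm1$, $f_1=\sqrt{1+\theta^2}$, $f_2=0$, and no noise. Freeze the channels for all time at independent standard Gaussians $h_1,h_2$, so that the unconditional correlation is $K_{hh}=1$. When $\theta_k>0$, the sign of $g_k$ is that of $h_1(h_1+h_2)$. With positive probability this sign is negative. The iterates then increase forever, and $F'(\theta_k)\ge F'(1)>0$.*

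**Lemma 4** *Let Assumptions 1–3 hold and put $c_1=2a\beta_2K_{hh}/N>0$. There are constants $c_2,c_3$ such that, for all $k$,*

$$\mathbb E_k[g_k]=c_1\gamma_k\big(\nabla F(\theta_k)+b_k\big),\qquad \|b_k\|\le c_3\gamma_k,\qquad \mathbb E_k\|g_k\|^2\le c_2(\gamma_k^2+\sigma_n^2).$$

*Proof:* See Appendix A.

## 4 Convergence Analysis

Both convergence theorems use the following condition on the step sizes.

**Assumption 5** *$\sum_k\alpha_k\gamma_k=\infty$ and $\sum_k\alpha_k^2(\gamma_k^2+\sigma_n^2)<\infty$.*

Assumption 9 of MA implies this in both environments. Besides the divergent series, it requires $\gamma_k\to0$, with $\sum_k\alpha_k^2\gamma_k^2<\infty$ when there is no noise and $\sum_k\alpha_k^2<\infty$ when there is.

We pass from expectations to sample paths by a form of the classical maximal inequality (Ville, 1939; see also Robbins and Siegmund, 1971).

**Lemma 6** *Let $X_k,r_k\ge0$ be integrable and $\mathcal H_k$-measurable. If*

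$$\mathbb E_k[X_{k+1}]\le X_k+r_k,\qquad \sum_k\mathbb E[r_k]<\infty,\qquad \liminf_{k\to\infty}\mathbb E[X_k]=0,$$

*then $X_k\to0$ almost surely.*

*Proof:* See Appendix B.

### 4.1 Convergence with a Non-Convex Objective Function

One would like to take $X_k=\|\nabla F(\theta_k)\|^2$, but this quantity can react too strongly to noise, even when the Hessian is bounded. If $F'(\theta)=1+|\theta|^{3/2}$ near $0$, a centered step $\pm t$ from $0$ raises $(F')^2$ by at least $2t^{3/2}$, while the variance of the step is only $t^2$. We therefore use

$$\Phi(\theta)=\min_{y\in\mathbb R^d}\Big\{\|\nabla F(y)\|^2+L^2\|\theta-y\|^2\Big\}. \tag{4}$$

The minimum is attained because the expression is continuous and coercive in $y$. As an infimum of continuous functions, $\Phi$ is measurable.

**Lemma 7** *Under Assumption 1, for every $\theta\in\mathbb R^d$ and every square-integrable random vector $s$,*

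$$\tfrac12\|\nabla F(\theta)\|^2\le\Phi(\theta)\le\|\nabla F(\theta)\|^2, \tag{5}$$

$$\mathbb E[\Phi(\theta+s)]\le\Phi(\theta)+2L\|\nabla F(\theta)\|\,\|\mathbb E[s]\|+L^2\,\mathbb E\|s\|^2. \tag{6}$$

*Proof:* See Appendix C.1.

**Theorem 8** (Theorem 12 of MA) *Let Assumptions 1–3 and 5 hold, and let $\sum_k\alpha_k\gamma_k^3<\infty$. Then, in both the noise-free and the noisy environment, almost surely*

$$\sum_k\alpha_k\gamma_k\|\nabla F(\theta_k)\|^2<\infty\quad\text{and}\quad\lim_{k\to\infty}\|\nabla F(\theta_k)\|=0.$$

*Proof:* See Appendix C.2.

The extra step-size condition is Assumption 11 of MA. The proof rests on one observation. Up to the bias, the mean step has length $c_1\alpha_k\gamma_k\|\nabla F(\theta_k)\|$. The middle term of (6) is therefore of order $\alpha_k\gamma_k\|\nabla F(\theta_k)\|^2$, which is exactly the quantity that the descent inequality shows to be summable. Lemma 6 then applies to $\Phi(\theta_k)$.

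### 4.2 Convergence with a Convex Objective Function

Lemmas 4 and 6 also give the other almost sure result of MA. Here the envelope is unnecessary and the argument is the classical one. As in their statement, Assumption 2 is among the hypotheses.

**Theorem 9** (Theorem 20 of MA) *Let Assumptions 1–3 and 5 hold, and let $\sum_k\alpha_k\gamma_k^2<\infty$. Suppose that $F$ is strictly convex and has a minimizer $\theta^*$ lying in a compact convex set $\mathcal K$. Replace step 4 by $\theta_{k+1}=\Pi_{\mathcal K}(\theta_k-\alpha_kg_k)$, where $\Pi_{\mathcal K}$ is the Euclidean projection. Then $\theta_k\to\theta^*$ almost surely.*

*Proof:* See Appendix D.

## 5 Conclusion

The almost sure convergence of 2P-ZOFL follows from two one-step inequalities, one for the objective and one for the envelope of its squared gradient norm. The channel enters only through Lemma 4. The same proof therefore applies to any gradient estimator with those bias and second-moment bounds.

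## Appendix A. Zero-Order Gradient Estimate

We prove Lemma 4. Condition on $\mathcal H_k$, drop the index $k$, and write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Put $z=|a|m+\sigma_n$.

The Cauchy–Schwarz inequality gives $\|h'_ih_j\|_{L^2}\le m^2$. Independence gives $\mathbb E[h'_in_j]=0$ and $\|h'_in_j\|_{L^2}\le m\sigma_n$. Averaging over $j$, we obtain

$$\mathbb E[h'_iZ]=\frac{aK_{hh}}N,\qquad \|h'_iZ\|_{L^2}\le mz,\qquad \mathbb E\big[|h'_i|Z^2\big]\le\|h'_iZ\|_{L^2}\|Z\|_{L^2}\le mz^2. \tag{7}$$

### A.1 Second Moment

By (3) and Assumption 2,

$$\|g\|\le\frac{\beta_3}N\sum_{i=1}^N\big(2\beta_3\gamma L_{\xi_i}|h'_iZ|+|n'_i|\big).$$

Since $\xi_i$ is independent of $h'_iZ$, (7) gives $\|g\|_{L^2}\le\beta_3(2\beta_3\Lambda mz\,\gamma+\sigma_n)$. We may thus take $c_2=\beta_3^2\big(1+(2\beta_3\Lambda mz)^2\big)$.

### A.2 Mean and Bias

Applying (2) at $u$ and $-u$, where $u=\gamma Z\omega$, gives

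$$F_i(\theta+u)-F_i(\theta-u)=2\gamma Z\,\omega^T\nabla F_i(\theta)+R_i,\qquad |R_i|\le L\beta_3^2\gamma^2Z^2.$$

Hence

$$\begin{aligned}
\mathbb E[g]&\overset{(a)}{=}\frac1N\sum_{i=1}^N\mathbb E\Big[\omega h'_i\big(F_i(\theta+u)-F_i(\theta-u)\big)\Big]\\
&\overset{(b)}{=}c_1\gamma\nabla F(\theta)+\frac1N\sum_{i=1}^N\mathbb E[\omega h'_iR_i].
\end{aligned}$$

Step (a) averages over the samples and uses $\mathbb E[\omega n'_i]=0$. Step (b) uses $\mathbb E[h'_iZ\,\omega\omega^T]=(aK_{hh}/N)\beta_2I$. By (7), the last average has norm at most $L\beta_3^3mz^2\gamma^2$. We may thus take $c_3=L\beta_3^3mz^2/c_1$. ∎

## Appendix B. From Expectations to Sample Paths

We prove Lemma 6. Fix $\nu>0$ and $K<K'$. Let $\tau$ be the first $k\in[K,K']$ with $X_k>\nu$, and let $\tau=K'$ if there is none. Then

$$\begin{aligned}
\nu\,\mathbb P\Big(\max_{K\le k\le K'}X_k>\nu\Big)\overset{(a)}{\le}\mathbb E[X_\tau]
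&=\mathbb E[X_K]+\sum_{k=K}^{K'-1}\mathbb E\big[\mathbf 1_{\{\tau>k\}}(X_{k+1}-X_k)\big]\\
&\overset{(b)}{\le}\mathbb E[X_K]+\sum_{k\ge K}\mathbb E[r_k].
\end{aligned}$$

Step (a) is Markov's inequality, and (b) holds because $\{\tau>k\}\in\mathcal H_k$. Letting $K'\to\infty$ shows that the last line bounds $\nu\,\mathbb P(\limsup_kX_k>\nu)$ for every $K$. Its lower limit as $K\to\infty$ is zero. So $\mathbb P(\limsup_kX_k>\nu)=0$ for every $\nu>0$. ∎

## Appendix C. Convergence with a Non-Convex Objective Function

### C.1 The Envelope

We prove Lemma 7. Choosing $y=\theta$ in (4) gives the upper bound in (5). Now let $y$ attain the minimum. The lower bound follows from

$$\|\nabla F(\theta)\|^2\le\big(\|\nabla F(y)\|+L\|\theta-y\|\big)^2\le2\Phi(\theta).$$

Using the same $y$ at $\theta+s$ and expanding the square gives

$$\Phi(\theta+s)\le\Phi(\theta)+2L^2\langle\theta-y,s\rangle+L^2\|s\|^2.$$

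Taking expectations yields (6), because $L\|\theta-y\|\le\sqrt{\Phi(\theta)}\le\|\nabla F(\theta)\|$. ∎

### C.2 Almost Sure Convergence

We prove Theorem 8. Put $G_k=\|\nabla F(\theta_k)\|$, $\eta_k=c_1\alpha_k\gamma_k$, and $s_k=-\alpha_kg_k$. By Lemma 4, $\mathbb E_k[s_k]=-\eta_k(\nabla F(\theta_k)+b_k)$ and

$$\eta_k\|b_k\|^2+L\,\mathbb E_k\|s_k\|^2\le\varepsilon_k:=c_1c_3^2\alpha_k\gamma_k^3+Lc_2\alpha_k^2(\gamma_k^2+\sigma_n^2).$$

The step-size conditions give $\sum_k\eta_k=\infty$ and $\sum_k\varepsilon_k<\infty$. Each $\theta_k$ is square integrable, and $F$, $\|\nabla F\|^2$, $\Phi$ grow at most quadratically, so all expectations below are finite.

Conditionally on $\mathcal H_k$, the point $\theta_k$ is fixed. Apply (2) to $F$ and (6) to $\Phi$, and use $2G_k\|b_k\|\le G_k^2+\|b_k\|^2$ in each case:

$$\mathbb E_k[F(\theta_{k+1})]-F(\theta_k)\le-\eta_kG_k\big(G_k-\|b_k\|\big)+\tfrac L2\mathbb E_k\|s_k\|^2\le\tfrac12\big(\varepsilon_k-\eta_kG_k^2\big), \tag{8}$$

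$$\mathbb E_k[\Phi(\theta_{k+1})]-\Phi(\theta_k)\le2L\eta_kG_k\big(G_k+\|b_k\|\big)+L^2\mathbb E_k\|s_k\|^2\le L\big(\varepsilon_k+3\eta_kG_k^2\big). \tag{9}$$

Taking expectations in (8) and summing gives

$$\sum_k\eta_k\mathbb E[G_k^2]\le2\big(F(\theta_0)-F^*\big)+\sum_k\varepsilon_k<\infty. \tag{10}$$

Thus $\sum_k\eta_kG_k^2$ has finite mean and is finite almost surely. This is the first assertion.

By (10), the right side of (9) has summable expectations. Since $\sum_k\eta_k=\infty$, (5) and (10) also give $\liminf_k\mathbb E[\Phi(\theta_k)]\le\liminf_k\mathbb E[G_k^2]=0$. Lemma 6 now yields $\Phi(\theta_k)\to0$ almost surely. By (5), $G_k^2\le2\Phi(\theta_k)\to0$ almost surely. ∎

## Appendix D. Convergence with a Strictly Convex Objective Function

We prove Theorem 9. Put $d_k=\|\theta_k-\theta^*\|^2$, $\delta_k=F(\theta_k)-F^*$, and $\eta_k=c_1\alpha_k\gamma_k$. Since $\mathcal K$ is compact, there is a constant $R$ with $d_k\le R^2$ for all $k$. Then

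$$\begin{aligned}
\mathbb E_k[d_{k+1}]&\overset{(a)}{\le}d_k-2\eta_k\langle\theta_k-\theta^*,\nabla F(\theta_k)+b_k\rangle+\alpha_k^2\mathbb E_k\|g_k\|^2\\
&\overset{(b)}{\le}d_k-2\eta_k\delta_k+r_k,\qquad r_k:=2Rc_3\eta_k\gamma_k+c_2\alpha_k^2(\gamma_k^2+\sigma_n^2).
\end{aligned}$$

Both steps use Lemma 4. Step (a) also uses that the projection does not increase the distance to $\theta^*$, and (b) uses convexity. As $\sum_kr_k<\infty$, summing expectations gives $\sum_k\eta_k\mathbb E[\delta_k]<\infty$. Hence $\liminf_k\mathbb E[\delta_k]=0$.

Fix $\nu>0$. The minimizer is unique, so $F-F^*\ge\mu$ for some $\mu>0$ on the compact set $\{\theta:\nu\le\|\theta-\theta^*\|^2\le R^2\}$. Therefore $d_k\le\nu+R^2\delta_k/\mu$. Since $\nu$ is arbitrary, $\liminf_k\mathbb E[d_k]=0$, and Lemma 6 gives $d_k\to0$ almost surely. ∎
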